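\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage{hyperref}
\usepackage[capitalize,noabbrev]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\realset}{\mathbb{R}}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\etal}{\emph{et al.}}
\newcommand{\alg}{\mathtt{TangentElim}}
\newcommand{\pilot}{\mathtt{Pilot}}

\begin{document}

\title{Near-Optimal Regret in Stochastic Low-Rank Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A learning agent pulls one entry per step of an unknown $K \times L$ matrix of rank $d$, and competes with the largest entry. We give a polynomial-time algorithm for this problem, $\alg$, that needs neither hott topics nor incoherence. The leading term of its $n$-step regret is $O((d + \lambda^{-1}) (K + L) \Delta^{-1} \log n)$, where $\Delta$ is the gap between the two largest entries and $\lambda \sqrt{K L}$ is the $d$-th singular value. For fixed $d$ and $\lambda$, the regret is also $\tilde{O}(\sqrt{(K + L) n})$. The best earlier rates with one observation per step scale as $\Delta^{-2} \log^3 n$ and $(K + L)^{3 / 4} \sqrt{n}$. For square matrices with $d \geq 2$ and $1 / K \leq \lambda \leq 1 / (32 d)$, we prove a lower bound that matches our leading term up to an absolute constant. We also improve the bound of Kveton \etal~in their own model, where we remove its super-exponential dependence on $d$ and its dependence on the minimum volume.
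\end{abstract}


\section{Introduction}
\label{sec:introduction}

This paper asks how much regret is needed to learn the largest entry of a noisy low-rank matrix. Think of a publisher who pairs one of $K$ headlines with one of $L$ images. If a few latent traits explain the click rates, then the matrix of click rates has only about $K + L$ degrees of freedom. One would hope for the regret of a bandit with $K + L$ arms. The difficulty is that the pairs which reveal the latent traits may be poor pairs, and showing them is expensive.

Kveton \etal~\cite{kveton17} introduced this problem as the \emph{stochastic low-rank bandit}. Their main theorem gives logarithmic regret when the matrix has hott topics, any $d$ rows and any $d$ columns are linearly independent, and the agent pulls a whole $d \times d$ block per step. The bound and the running time are both at least exponential in $d$. Later work allows single entries and assumes incoherence instead. It pays either a squared gap \cite{stojanovic23} or a factor of $(K + L)^{3 / 4}$ in the gap-free bound \cite{jedra24}.

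Our contributions are threefold. First, we design $\alg$, a polynomial-time elimination algorithm for any rank-$d$ matrix, which pulls one entry per step and is given only $d$ and the horizon. It linearizes the problem around rough latent factors, and then cancels the linearization error with a second, independent estimate of the factors. Second, we bound its regret, with and without the gap (\cref{thm:upper}), and improve the theorem of \cite{kveton17} in its own model and parameters (\cref{thm:block}). Third, we prove a matching lower bound (\cref{thm:lower}).

Let $[n] = \{1, \dots, n\}$. For a matrix $W$, we write $W(I, J)$ for the submatrix in rows $I$ and columns $J$, where a colon selects everything, and $W(e)$ for entry $e = (i, j)$. We write $\sigma_d(W)$ for the $d$-th largest singular value, $\norm{W}$ and $\norm{W}_F$ for the spectral and Frobenius norms, and $\norm{W}_\infty$ and $\norm{W}_1$ for the maximum and the sum of the absolute entries. The norm $\norm{W}_{(d)}$ is the largest spectral norm of a submatrix with at most $d$ rows and at most $d$ columns. The inner product $\ip{\cdot}{\cdot}$ is entrywise, and $\one_e$ is the indicator matrix of entry $e$. For a probability vector $p$, the diagonal matrix $D_p$ has entries $\sqrt{p(i)}$. In theorems and proofs, $O(\cdot)$ hides only absolute constants.


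\section{Setting}
\label{sec:setting}

The unknown matrix is $R = U V\T \in [0, 1]^{K \times L}$, where $U \in \realset^{K \times d}$, $V \in \realset^{L \times d}$, and $d$ is the rank of $R$. We assume that $K \geq L$, by transposing if needed, and let $N = K + L$. At time $t$, the agent pulls an entry $e_t$ and observes a reward in $[0, 1]$. The reward is drawn independently of the past from a distribution that depends only on $e_t$ and has mean $R(e_t)$. The \emph{regret} is
\begin{align*}
  \textstyle \cR(n) = n \max_e R(e) - \mathbb{E} \sum_{t = 1}^n R(e_t)\,.
\end{align*}
The \emph{gap} $\Delta$ is the difference between the two largest entries of $R$, and is zero if they tie. Our confidence parameters are
\begin{align}
  \beta = 20 \log(N^d n)\,, \qquad \delta = (N n)^{-2}\,.
  \label{eq:beta}
\end{align}

\subsection{Conditioning}

We make no further assumption on $R$. Our bounds depend on two measures of its distance from lower rank,
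\begin{align*}
  \lambda = \frac{\sigma_d(R)}{\sqrt{K L}}\,, \qquad
  \lambda_\ast = \lambda_\ast(R)\,, \quad \text{where} \quad
  \lambda_\ast(W) = \max_{p, q} \sigma_d(D_p W D_q)
\end{align*}
and the maximum is over probability vectors on the rows and columns. Uniform $p$ and $q$ give $\lambda$, while $\lambda_\ast$ is large as soon as a single submatrix is well conditioned. For any $W$,
\begin{align}
  \norm{D_p W D_q} \leq \norm{D_p W D_q}_F \leq \norm{W}_\infty\,,
  \label{eq:lipschitz}
\end{align}
and hence $0 < \lambda \leq \lambda_\ast \leq d^{-1 / 2}$. The \emph{homogeneous} matrices of \cite{stojanovic23} have rank, condition number, incoherence, and largest entry of constant order. For them, $\lambda = \Theta(1)$.

\subsection{Block Problem}
\label{sec:block}

Kveton \etal~\cite{kveton17} study the following variant. The rows of $U$ and $V$ are non-negative and sum to at most one. There are $d$ \emph{base rows} $I^\ast$ such that all rows of $U$ lie in the convex hull of zero and the rows of $U^\ast = U(I^\ast, :)$. The same holds for $V$, with base columns $J^\ast$ and $V^\ast = V(J^\ast, :)$. This is the \emph{hott topics} assumption. The agent chooses $d$ rows $I$ and $d$ columns $J$, observes a reward from each entry of $I \times J$, and incurs expected regret $\max_e R(e) - \max_{e \in I \times J} R(e)$.

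Consider two lists of numbers, $\det^2 U(I, :)$ and $\det^2 V(J, :)$, indexed by all $d$-subsets $I$ and $J$. Let $c_{\min}$ be the smaller of their minima, $\bar{c}$ the smaller of their averages, and $c_{\max}$ the smaller of their maxima. The maxima are attained at $I^\ast$ and $J^\ast$. Let $\Delta_{\min}$ be the smaller of the two gaps between the largest and second largest numbers in a list. Theorem 1 of \cite{kveton17} bounds the regret of their algorithm by
\begin{align}
  O\left(\frac{d^3 \det_{\max}^2(d) \, N \log((K^d + L^d) n)}{c_{\max} \, c_{\min}^2 \, \Delta_{\min}}\right)\,,
  \label{eq:old bound}
\end{align}
where $\det_{\max}(d)$ is the largest determinant of a matrix in $[0, 1]^{d \times d}$, which grows as $d^{\Theta(d)}$. Any bound for single entries also holds in the block problem, because an entry can be padded to a block.


\section{Noise-Free Problem}
\label{sec:noise-free}

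Our algorithm rests on two ways of computing an entry without pulling it. The first is the skeleton decomposition \cite{goreinov97}. Take $\Psi \in \realset^{K \times d}$ and $\Phi \in \realset^{L \times d}$, and let
\begin{align*}
  X = R \Phi\,, \qquad Y = R\T \Psi\,, \qquad C = \Psi\T R \Phi\,.
\end{align*}
If $C = (\Psi\T U) (V\T \Phi)$ is invertible, then so are both of its factors, and
\begin{align}
  R = X C^{-1} Y\T\,.
  \label{eq:skeleton}
\end{align}
When $\Psi$ and $\Phi$ have few nonzero rows, this recovers $R$ from a few rows and columns. But their entries may have low rewards.

The second way uses only entries from a given set $\cA$ of good candidates. Give entry $e$ the feature vector $\phi(e) = (\one_e Y, \one_e\T X)$, which has $d N$ coordinates. These features parameterize the tangent space to the rank-$d$ matrices at $R$. The set $\cA$ has a \emph{volumetric spanner} (\cref{lem:spanner}), which is a subset $\cB$ of at most $3 d N$ entries with the following property. For each $e \in \cA$, there is a weight matrix $w_e$ supported on $\cB$ such that
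\begin{align}
  \textstyle \phi(e) = \sum_{f \in \cB} w_e(f) \phi(f)\,, \qquad \norm{w_e}_F \leq 1\,.
  \label{eq:weights}
\end{align}
Then $Z = \one_e - w_e$ satisfies $Z Y = 0$ and $Z\T X = 0$. By \eqref{eq:skeleton}, $\ip{Z}{R} = 0$, and thus $R(e) = \ip{w_e}{R}$. So $O(d N)$ good entries determine all the others.


\section{Noisy Problem}
\label{sec:noisy}

With noise, the features must be built from estimates $X_1 = X + E_1$ and $Y_1 = Y + F_1$. Now $Z Y_1 = 0$ and $Z\T X_1 = 0$, and so, for any $S$ of matching size,
\begin{align}
  \ip{Z}{S Y\T} = - \ip{Z}{S F_1\T}\,, \qquad \ip{Z}{X S} = - \ip{Z}{E_1 S}\,.
  \label{eq:swap}
\end{align}
The interpolation therefore has bias $\ip{Z}{R} = \ip{Z}{E_1 C^{-1} F_1\T}$. Ignore $d$, $\lambda$, and logarithms for a moment. After $m$ pulls in each row and column, the entries of $E_1 C^{-1} F_1\T$ are of order $1 / m$. But we only know that $\norm{Z}_1 = O(\sqrt{N})$. To guarantee bias $\eps$, we would need $m = \sqrt{N} / \eps$, which leads to the $N^{3 / 4} \sqrt{n}$ rate of \cite{jedra24}. We cannot argue that the errors cancel, because $Z$ is computed from $E_1$ and $F_1$.

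Our solution is to fix $Z$ and then estimate the bias from new samples, whose errors do cancel. One obstacle remains. All entries of $\cB$ in a row share the error of that row, and a row may hold many of them. We therefore sample each row and column in proportion to its number of entries in $\cB$. Since $\cB$ is small, this costs only a constant factor, and $m = 1 / \eps$ suffices.

\subsection{Algorithm $\alg$}

\cref{alg:main} shows $\alg$. After a batch of pulls, $\bar{r}$ denotes the $K \times L$ matrix of average rewards in that batch, with zeros in the entries that were not pulled. Batches never share samples. To \emph{probe row $i$ with budget $m$}, we pull each $(i, j)$ exactly $\lceil m q(j) \rceil$ times and return $\bar{r}(i, :) \Phi$, which is an unbiased estimate of $X(i, :)$. To \emph{probe column $j$}, we pull each $(i, j)$ exactly $\lceil m p(i) \rceil$ times and return $\bar{r}(:, j)\T \Psi$, which estimates $Y(j, :)$.

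\begin{algorithm}[t]
  \caption{$\alg$, run until $n$ pulls have been made.}
  \label{alg:main}
  \begin{algorithmic}[1]
    \For{$\eta = 1, 1 / 2, 1 / 4, \dots$} \Comment{Warm-up}
      \If{$\pilot(\eta)$ returns a matrix $\hat{R}$}
        \State Find $p$ and $q$, each with support size at most $2 d^2$, with $\sigma_d(D_p \hat{R} D_q) \geq \lambda_\ast(\hat{R}) - \eta$ \label{line:sdp}
        \State $\hl \gets \sigma_d(D_p \hat{R} D_q) / 2$, and leave the loop if $\hl \geq \eta$
      \EndIf
    \EndFor
    \State $P, Q \gets$ top $d$ left and right singular vectors of $D_p \hat{R} D_q$, \ $\Psi \gets D_p P$, \ $\Phi \gets D_q Q$
    \State $m_0 \gets 36 d N \beta / \hl^2$, pull each $(i, j)$ exactly $\lceil m_0 p(i) q(j) \rceil$ times, $\hat{C} \gets \Psi\T \bar{r} \Phi$
    \State $H \gets (3 d + 1 / \hl) N \beta$, \ $\cA_1 \gets \{e: \hat{R}(e) \geq \max_f \hat{R}(f) - 2 \hl\}$
    \Statex
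    \For{$\ell = 1, 2, \dots$, as long as $|\cA_\ell| > 1$}
      \State $\eps_\ell \gets 2^{- \ell} \hl$, \ $m_\ell \gets 14 \beta / (\hl \eps_\ell)$
      \State Probe all rows and columns with budget $m_\ell$ to get $X_1$ and $Y_1$ \Comment{Design}
      \State Find $\cB \subseteq \cA_\ell$ with $1 \leq |\cB| \leq 3 d N$ and weights \eqref{eq:weights} for $\phi(e) = (\one_e Y_1, \one_e\T X_1)$, $e \in \cA_\ell$
      \State $g_i \gets 1 + \lfloor |\{j: (i, j) \in \cB\}| / d \rfloor$, \ $h_j \gets 1 + \lfloor |\{i: (i, j) \in \cB\}| / d \rfloor$
      \State Probe each row $i$ with budget $g_i m_\ell$ to get $X_2$ \Comment{Estimation}
      \State Probe each column $j$ with budget $h_j m_\ell$ to get $Y_2$
      \State Pull each entry of $\cB$ exactly $\lceil H / (|\cB| \eps_\ell^2) \rceil$ times to get $\bar{r}$ \label{line:pull}
      \State $\hat{\mu}_\ell(e) \gets \ip{w_e}{\bar{r}} + \ip{\one_e - w_e}{X_2 \hat{C}^{-1} Y_2\T}$ for all $e \in \cA_\ell$ \label{line:estimate}
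      \State $\cA_{\ell + 1} \gets \{e \in \cA_\ell: \hat{\mu}_\ell(e) \geq \max_{f \in \cA_\ell} \hat{\mu}_\ell(f) - 2 \eps_\ell\}$ \Comment{Elimination}
    \EndFor
    \State Pull the only remaining entry from now on
  \end{algorithmic}
\end{algorithm}

The warm-up chooses $\Psi$ and $\Phi$ so that $\sigma_d(C)$ is of order $\lambda_\ast$. It calls $\pilot$ (\cref{alg:pilot}), which either estimates all entries within $\eta$ or abstains. This is why $\lambda$ need not be known. $\pilot$ uses \emph{barycentric spanners}, which are bases, chosen from a family of vectors, in which every member has coordinates in $[-2, 2]$.

\begin{algorithm}[t]
  \caption{$\pilot(\eta)$.}
  \label{alg:pilot}
  \begin{algorithmic}[1]
    \State $m \gets \lceil 289 d^2 \beta / \eta^2 \rceil$, \ $\rho \gets \sqrt{\beta / m}$
    \State $q \gets$ empirical distribution of $m$ independent uniform draws from $[L]$
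    \State Pull each $(i, j)$ exactly $m q(j)$ times, $W \gets \bar{r} D_q$, \ $Q \gets$ top $d$ right singular vectors of $W$
    \State Pull each $(i, j)$ another $m q(j)$ times, $\hat{X} \gets \bar{r} D_q Q$
    \State $I \gets$ barycentric spanner of the rows of $\hat{X}$
    \If{$|I| < d$ or $\sigma_d(\hat{X}(I, :)) < 2 \rho$} abstain \EndIf
    \State Pull each entry in rows $I$ exactly $m$ times, $\hat{G} \gets \bar{r}(I, :)$
    \State $J \gets$ barycentric spanner of the columns of $\hat{G}$, so that $\hat{G} = \hat{G}(:, J) T$ with $\norm{T}_\infty \leq 2$
    \State Pull each entry in columns $J$ exactly $m$ times, and return $\hat{R} = \bar{r}(:, J) T$
  \end{algorithmic}
\end{algorithm}

Each later stage halves the error $\eps_\ell$. The first term in line \ref{line:estimate} is the interpolation from \cref{sec:noise-free}, and the second corrects its bias. A stage makes $O(H / \eps_\ell)$ pulls of arbitrary entries and $O(H / \eps_\ell^2)$ pulls of nearly optimal entries, so both kinds cost $O(H / \eps_\ell)$ in regret. If $\hat{C}$ is singular, which is unlikely, any matrix may replace its inverse.

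The running time is polynomial in $N$ and $n$. Spanners are found in polynomial time (\cref{lem:spanner}), line \ref{line:sdp} solves a semidefinite program to accuracy $\eta$ (\cref{lem:sdp}), and the rest is linear algebra.


\section{Analysis}
\label{sec:analysis}

We state our upper bounds in \cref{sec:upper} and the lemmas behind them in \cref{sec:lemmas}. \cref{sec:lower} gives the lower bound, and \cref{sec:discussion} compares the results.

\subsection{Upper Bound}
\label{sec:upper}

\begin{theorem}
\label{thm:upper}
For any $R \in [0, 1]^{K \times L}$ of rank $d$ and any $n \geq 1$, the regret of $\alg$ is
\begin{align*}
  \cR(n) = O\left(\min \left\{\frac{H_\ast}{\Delta}, \ \sqrt{H_\ast n}\right\} + \frac{d^3 (K + L) \beta}{\lambda^2}\right)\,, \qquad
  H_\ast = \left(d + \frac{1}{\lambda_\ast}\right) (K + L) \beta\,,
\end{align*}
where $\beta$ is defined in \eqref{eq:beta} and $H_\ast / 0 = \infty$.
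\end{theorem}
\begin{proof}
At most $n$ calls of $\pilot$ and $n$ stages begin by time $n$. For the analysis, we let an interrupted call or stage finish. By the union bound, the conclusions of \cref{lem:pilot,lem:warm-up,lem:stage} hold in all of them, except with probability $(5 n + 1 + 6 K L n) \delta \leq 3 / n$. The exception adds at most $3$ to the regret, so assume that they hold. By \cref{lem:warm-up}, the warm-up costs $O(d^3 N \beta / \lambda^2)$, and $H \leq 4 H_\ast$.

Let $\hat{\mu}_0 = \hat{R}$ and $\eps_0 = \hl$, and let $\cA_0$ contain all entries. For each $\ell \geq 0$, the error of $\hat{\mu}_\ell$ on $\cA_\ell$ is at most $\eps_\ell$. By induction, no optimal entry is eliminated. Moreover, for $\ell \geq 1$, each entry of $\cA_\ell$ is within $4 \eps_{\ell - 1} = 8 \eps_\ell$ of the maximum.

The probing budgets in stage $\ell$ sum to at most $(2 N + 2 |\cB| / d) m_\ell \leq 8 N m_\ell$. Rounding adds at most $2 d^2$ pulls to a probe, and $2 d^2 \leq m_\ell$ because $\hl^2 \leq 1 / d$ and $\beta \geq d$. So the probes make at most $16 N m_\ell \leq 224 H / \eps_\ell$ pulls. Line \ref{line:pull} makes between $H / \eps_\ell^2$ and $2 H / \eps_\ell^2$ pulls, each with regret at most $8 \eps_\ell$. Hence stage $\ell$ costs at most $240 H / \eps_\ell$. If $k$ is the last stage that begins by time $n$, all stages together cost at most $480 H / \eps_k$. Pulls after the loop cost nothing.

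It remains to bound $\eps_k$ from below. Since $|\cA_k| \geq 2$, we have $\Delta \leq 8 \eps_k$, and the stages cost $O(H / \Delta)$. If $k \geq 2$, then stage $k - 1$ was completed. Hence $H / (2 \eps_k)^2 \leq n$, and the stages also cost $O(\sqrt{H n})$. If $k = 1$, they cost $O(H / \hl) = O(d N \beta / \lambda^2)$.
\end{proof}

\cref{thm:upper} also holds in the block problem. There the gap $\Delta_{\min}$ can be much larger than $\Delta$, so we give a second bound, in the parameters of \eqref{eq:old bound}. Its algorithm only calls $\pilot$, and is described and analyzed in \cref{sec:block proof}.

\begin{theorem}
\label{thm:block}
In the block problem of \cref{sec:block} with $\Delta_{\min} > 0$, a polynomial-time algorithm has regret
\begin{align*}
  O\left(\left(\frac{d^4}{c_{\max} \Delta_{\min}} + \frac{d^5}{\bar{c}^2}\right) (K + L) \beta\right)\,.
\end{align*}
\end{theorem}

\subsection{Key Lemmas}
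\label{sec:lemmas}

The proof of \cref{thm:upper} used three lemmas. We outline the arguments here and prove them in the appendix.

\begin{lemma}
\label{lem:pilot}
For $\eta \in (0, 1]$, $\pilot(\eta)$ makes at most $870 d^3 N \beta / \eta^2$ pulls, and any matrix $\hat{R}$ that it returns has rank at most $d$. With probability at least $1 - 5 \delta$, both of the following hold: (a) if it returns $\hat{R}$, then $\norm{\hat{R} - R}_\infty \leq \eta$; and (b) if $\eta \leq \lambda$, then it does not abstain.
\end{lemma}
\begin{proof}[Proof sketch]
The test on $\hat{X}(I, :)$ certifies that every row of $R$ is a combination of rows $I$ with small coefficients. The test passes for $\eta \leq \lambda$ because random columns preserve the $d$-th singular value. See \cref{sec:pilot proof}.
\end{proof}

\begin{lemma}
\label{lem:warm-up}
Suppose that (a) and (b) hold in each call of $\pilot$. Then the warm-up makes $O(d^3 N \beta / \lambda^2)$ pulls, $\norm{\hat{R} - R}_\infty \leq \hl$, and $\lambda_\ast / 4 \leq \hl \leq \sigma_d(C) \leq \lambda_\ast$. With conditional probability at least $1 - \delta$,
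\begin{align}
  \norm{\hat{C}^{-1}} \leq \frac{2}{\hl}\,, \qquad
  \norm{\hat{C}^{-1} - C^{-1}} \leq \frac{1}{3 \hl \sqrt{d N}}\,.
  \label{eq:core}
\end{align}
\end{lemma}
\begin{proof}[Proof sketch]
By \eqref{eq:lipschitz}, weights $p$ and $q$ that are nearly optimal for $\hat{R}$ are nearly optimal for $R$. The matrix $C$ is only $d \times d$, so we can afford to estimate it very precisely. See \cref{sec:warm-up proof}.
\end{proof}

\begin{lemma}
\label{lem:stage}
Condition on any history before stage $\ell$ in which the conclusions of \cref{lem:warm-up} hold. Then, with probability at least $1 - 6 K L \delta$, we have $|\hat{\mu}_\ell(e) - R(e)| \leq \eps_\ell$ for all $e \in \cA_\ell$.
\end{lemma}
\begin{proof}[Proof sketch]
By \eqref{eq:swap}, the error has no term of first order in the probing noise. Two of its second-order terms are linear in fresh noise, and the budgets $g_i$ and $h_j$ make them scale with $\norm{Z}_F \leq 2$. The third scales with $\norm{Z}_1$, which is offset by \eqref{eq:core}. See \cref{sec:stage proof}.
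\end{proof}

\subsection{Lower Bound}
\label{sec:lower}

\begin{theorem}
\label{thm:lower}
Let $d \geq 2$, $1 / K \leq \lambda_0 \leq 1 / (32 d)$, and $0 < \Delta_0 \leq \lambda_0$. For any $n$ and any algorithm that pulls single entries, there is a $K \times K$ instance of rank $d$ with Bernoulli rewards, $\lambda \geq \lambda_0$, and $\Delta \geq \Delta_0$, on which
\begin{align*}
  \cR(n) \geq \frac{K}{6528 \, \lambda_0 \Delta_0} \log\left(1 + \frac{n \lambda_0 \Delta_0^2}{K}\right)\,.
\end{align*}
For $n \geq K / \lambda_0^3$, the choice $\Delta_0 = \sqrt{K / (\lambda_0 n)}$ gives $\cR(n) = \Omega(\sqrt{K n / \lambda_0})$.
\end{theorem}

The proof, in \cref{sec:lower proof}, hides the best entry in a large flat block. To find it, the agent must either search the block or pull informative entries with low rewards.

\subsection{Discussion}
\label{sec:discussion}

\cref{thm:upper,thm:lower} determine the worst-case regret over the class in \cref{thm:lower}. If $\Delta_0 \leq \lambda_0 / d^3$, it is $\Theta(K \log n / (\lambda_0 \Delta_0))$ for all large $n$, with constants that do not depend on $d$. Without a gap, it is $\sqrt{K n / \lambda_0}$ for all $n \geq K / \lambda_0^3$, up to logarithms and a polynomial in $d$. For homogeneous matrices, \cref{thm:upper} reads
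\begin{align}
  \cR(n) = O\left(\min \left\{N \Delta^{-1} \log(N n), \ \sqrt{N n \log(N n)}\right\}\right)\,.
  \label{eq:homogeneous}
\end{align}

Some additive term that depends on $\lambda$ is necessary. The matrix $R = \one_e$ has $\lambda_\ast = \Delta = 1$, and yet finding $e$ takes $\Omega(K L) = \Omega(\lambda^{-2})$ pulls. We do not claim that our additive term is optimal.

The bound in \cref{thm:block} never exceeds \eqref{eq:old bound} by more than an absolute constant. This is because $c_{\min} \leq \bar{c} \leq 1$, $c_{\max} \Delta_{\min} \leq 1$, $\det_{\max}(d) \geq d / 2$, and $\beta \leq 40 \log((K^d + L^d) n)$. It is polynomial in $d$, and the factor $c_{\min}^{-2}$ on the gap term is replaced with an additive term in $\bar{c}^{-2}$. Kveton \etal~sketch a variant of their algorithm that uses average volumes, but these still multiply $\Delta_{\min}^{-1}$.

Removing $c_{\min}$ matters because it decays with $K$ whenever $d \geq 2$. Fix $d - 2$ rows of $U$ and project the others onto a plane orthogonal to them. Two of the projections lie on lines at an angle of at most $\pi / (K - d + 2)$, and so $c_{\min} \leq \pi^2 / (K - d + 2)^2$. Thus \eqref{eq:old bound} grows at least as $K^5$ for fixed $d \geq 2$, while $\bar{c}$ can stay constant.


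\section{Related Work}
\label{sec:related}

Apart from \cite{kveton17}, two papers are closest to ours. Stojanovic \etal~\cite{stojanovic23} explore uniformly and then commit. On homogeneous matrices, their regret is $O(N \bar{\Delta} \Delta^{-2} \log^3 n)$ up to logarithms in $N$ and $1 / \Delta$, where $\bar{\Delta}$ is the average gap. Jedra \etal~\cite{jedra24} reduce the problem to a misspecified linear bandit. They obtain $\tilde{O}(d^{5 / 4} N^{3 / 4} \sqrt{n})$ regret when rows arrive at random, and adapt the method to our setting in their Appendix I.2. In our setting, \eqref{eq:homogeneous} improves on both rates. Bayati \etal~\cite{bayati22} use a low-rank estimate to shortlist entries, and their regret depends on the number of nearly optimal entries. For $d = 1$, specialized algorithms have sharper instance-dependent bounds than ours \cite{katariya17,trinh20}.

Several of our tools are borrowed. Linearization around estimated subspaces is due to Jun \etal~\cite{jun19}, and Jedra \etal~\cite{jedra24} showed that its entrywise error is of second order. Elimination in stages follows \cite{auer10,lattimore20}. The latter paper explains why misspecification is in general amplified by the square root of the dimension. Spanners come from \cite{awerbuch08,hazan16,bhaskara23}. Entrywise estimation from anchor rows and columns appears in \cite{shah20,stojanovic24}. Like $\pilot$, the method of \cite{stojanovic24} finds anchors by a spectral step and avoids incoherence. Line \ref{line:estimate} is a doubly robust estimator \cite{dudik11}, and debiasing by sample splitting is used for inference in matrix completion \cite{xia21}. Our lower bound uses informative but costly actions, as Hao \etal~\cite{hao20} do in sparse linear bandits.

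To our knowledge, the new ingredients are the bias correction on a sparse spanner, with budgets proportional to its row and column counts, and the choice of probes by maximizing $\sigma_d(D_p \hat{R} D_q)$. The first removes the amplification. The second gives the optimal dependence on conditioning.


\section{Conclusions}

We showed that the largest entry of a well-conditioned low-rank matrix can be learned with the regret of a bandit with $O(K + L)$ arms, up to logarithms, and we determined the price of poor conditioning. This answers three questions of Kveton \etal~\cite{kveton17}. Hott topics are not needed, and both the running time and the number of samples can be polynomial in the rank.

Some problems remain. Our algorithm needs the exact rank, and our logarithmic bound for single entries needs a unique best entry. Our lower bound does not cover $\lambda_0 > 1 / (32 d)$ or very unbalanced matrices. Finally, the agent must be able to choose the row. We do not resolve the contextual problem of \cite{jedra24}, where rows arrive at random.


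\begin{thebibliography}{99}
\small
\bibitem{auer10} P. Auer and R. Ortner. UCB revisited: Improved regret bounds for the stochastic multi-armed bandit problem. \emph{Periodica Mathematica Hungarica}, 2010.
\bibitem{awerbuch08} B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. \emph{Journal of Computer and System Sciences}, 2008.
\bibitem{bayati22} M. Bayati, J. Cao, and W. Chen. Speed up the cold-start learning in two-sided bandits with many arms. arXiv:2210.00340.
\bibitem{bhaskara23} A. Bhaskara, S. Mahabadi, and A. Vakilian. Tight bounds for volumetric spanners and applications. \emph{NeurIPS}, 2023. arXiv:2310.00175.
\bibitem{dudik11} M. Dud\'ik, J. Langford, and L. Li. Doubly robust policy evaluation and learning. \emph{ICML}, 2011.
\bibitem{goreinov97} S. Goreinov, E. Tyrtyshnikov, and N. Zamarashkin. A theory of pseudoskeleton approximations. \emph{Linear Algebra and its Applications}, 1997.
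\bibitem{hao20} B. Hao, T. Lattimore, and M. Wang. High-dimensional sparse linear bandits. \emph{NeurIPS}, 2020.
\bibitem{hazan16} E. Hazan and Z. Karnin. Volumetric spanners: An efficient exploration basis for learning. \emph{JMLR}, 2016.
\bibitem{jedra24} Y. Jedra, W. R\'eveillard, S. Stojanovic, and A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. \emph{ICML}, 2024. arXiv:2402.15739.
\bibitem{jun19} K.-S. Jun, R. Willett, S. Wright, and R. Nowak. Bilinear bandits with low-rank structure. \emph{ICML}, 2019.
\bibitem{katariya17} S. Katariya, B. Kveton, C. Szepesv\'ari, C. Vernade, and Z. Wen. Stochastic rank-1 bandits. \emph{AISTATS}, 2017.
\bibitem{kveton17} B. Kveton, C. Szepesv\'ari, A. Rao, Z. Wen, Y. Abbasi-Yadkori, and S. Muthukrishnan. Stochastic low-rank bandits. arXiv:1712.04644.
\bibitem{book} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
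\bibitem{lattimore20} T. Lattimore, C. Szepesv\'ari, and G. Weisz. Learning with good feature representations in bandits and in RL with a generative model. \emph{ICML}, 2020.
\bibitem{shah20} D. Shah, D. Song, Z. Xu, and Y. Yang. Sample efficient reinforcement learning via low-rank matrix estimation. \emph{NeurIPS}, 2020.
\bibitem{stojanovic23} S. Stojanovic, Y. Jedra, and A. Proutiere. Spectral entry-wise matrix estimation for low-rank reinforcement learning. \emph{NeurIPS}, 2023. arXiv:2310.06793.
\bibitem{stojanovic24} S. Stojanovic, Y. Jedra, and A. Proutiere. Model-free low-rank reinforcement learning via leveraged entry-wise matrix estimation. \emph{NeurIPS}, 2024. arXiv:2410.23434.
\bibitem{trinh20} C. Trinh, E. Kaufmann, C. Vernade, and R. Combes. Solving Bernoulli rank-one bandits with unimodal Thompson sampling. \emph{ALT}, 2020.
\bibitem{tropp12} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.
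\bibitem{vershynin18} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{xia21} D. Xia and M. Yuan. Statistical inferences of linear forms for noisy matrix completion. \emph{Journal of the Royal Statistical Society B}, 2021.
\end{thebibliography}


\appendix

\section{Proof of \cref{lem:pilot}}
\label{sec:pilot proof}

We use the following notion in all proofs. A random matrix $E$ is \emph{$m$-noise} if $\mathbb{E} \exp \ip{E}{S} \leq \exp(\norm{S}_F^2 / (8 m))$ for every fixed $S$. By Hoeffding's lemma, $\sqrt{a}$ times the error of an average of at least $a m$ rewards is $m$-noise. The property is preserved by stacking independent blocks, by taking submatrices, and by the map $E \mapsto P\T E Q$ for fixed $P$ and $Q$ with orthonormal columns. We apply it conditionally on the history before a batch. The resulting tail bounds are in \cref{lem:noise}.

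$\pilot$ makes at most $(2 K + d L + d K) m \leq 3 d N m$ pulls, and $m \leq 290 d^2 \beta / \eta^2$. The rank of $\hat{R}$ is at most $|J| \leq d$. Note that $17 d \rho \leq \eta$. In this proof, let $X = R D_q Q$, and define
\begin{align*}
  E = \hat{X} - X\,, \qquad E' = \hat{G} - R(I, :)\,, \qquad E'' = \bar{r}(:, J) - R(:, J)\,,
\end{align*}
where $\bar{r}$ is from the last batch. These matrices and $W - R D_q$ are $m$-noise. So, except with probability $4 \delta$, those that are defined satisfy
\begin{align*}
  \norm{E}_{(d)}, \ \norm{E'}_{(d)}, \ \norm{E''}_{(d)} \leq \rho\,, \qquad \norm{W - R D_q} \leq \sqrt{K} \rho\,.
\end{align*}

\emph{Claim (a).} If $\pilot$ does not abstain, then $\sigma_d(X(I, :)) \geq 2 \rho - \rho = \rho$. Since $X = U (V\T D_q Q)$, both $U(I, :)$ and $V\T D_q Q$ are invertible. Hence $R = A R(I, :)$ for $A = U U(I, :)^{-1} = X X(I, :)^{-1}$.

Fix row $i$ and write $\hat{X}(i, :) = a \hat{X}(I, :)$, where $\norm{a} \leq 2 \sqrt{d}$. Then
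\begin{align*}
  A(i, :) = a + (a E(I, :) - E(i, :)) X(I, :)^{-1}\,,
\end{align*}
and so $\norm{A(i, :)} \leq 2 \norm{a} + 1 \leq 5 \sqrt{d}$. From $\hat{G} = \hat{G}(:, J) T$, we get $R(I, J) T - R(I, :) = E' - E'(:, J) T$. Therefore,
\begin{align*}
  \hat{R} - R = E'' T + A (E' - E'(:, J) T)\,.
\end{align*}
The columns of $T$ have norm at most $2 \sqrt{d}$. So each entry is at most $2 \sqrt{d} \rho + 5 \sqrt{d} (1 + 2 \sqrt{d}) \rho \leq 17 d \rho \leq \eta$ in absolute value.

\emph{Claim (b).} Let $R = U_0 \Sigma V_0\T$ be a rank-$d$ singular value decomposition and $v_j = \sqrt{L} V_0(j, :)\T$. For uniformly random $j$, the mean of $v_j v_j\T$ is the identity. Moreover, $\norm{v_j} \leq \sqrt{L} \norm{R(:, j)} / \sigma_d(R) \leq 1 / \lambda$.

We apply the matrix Chernoff bound \cite{tropp12}. If $m$ i.i.d.\ positive semidefinite $d \times d$ matrices have identity mean and norm at most $b$, then their average has an eigenvalue below $1 / 2$ with probability at most $d \exp(- m / (8 b))$. Here $b = \lambda^{-2}$ and $m \geq 4 \beta / \lambda^2$, so this probability is at most $d \exp(- \beta / 2) \leq \delta$. Outside of this event, $\sigma_d(D_q V_0) \geq (2 L)^{-1 / 2}$, and hence $\sigma_d(R D_q) \geq \lambda \sqrt{K / 2}$.

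Now $\sigma_d(W Q) = \sigma_d(W)$ and $\norm{E} \leq \norm{E}_F \leq \sqrt{K} \rho$. We pass from $R D_q$ to $W$, from $W Q$ to $X$, and from $X$ to $\hat{X}$, each time by Weyl's inequality. Since $\lambda \geq \eta \geq 17 d \rho$,
\begin{align*}
  \sigma_d(\hat{X}) \geq \sqrt{K} (\lambda / \sqrt{2} - 3 \rho) \geq 9 d \rho \sqrt{K}\,.
\end{align*}
In particular, $|I| = d$. Finally, $\hat{X} = \hat{A} \hat{X}(I, :)$ for some $\hat{A}$ with $\norm{\hat{A}} \leq 2 \sqrt{d K}$. Therefore, $\sigma_d(\hat{X}(I, :)) \geq 9 \sqrt{d} \rho / 2 > 2 \rho$, and $\pilot$ does not abstain. \qed


\section{Proof of \cref{lem:warm-up}}
\label{sec:warm-up proof}

Suppose that $\pilot(\eta)$ returns $\hat{R}$. By \eqref{eq:lipschitz} and Weyl's inequality, $\lambda_\ast(\hat{R}) \geq \lambda_\ast - \eta$, and thus
\begin{align}
  2 \hl \geq \lambda_\ast - 2 \eta\,.
  \label{eq:stop}
\end{align}
If $\eta \leq \lambda / 4$, then $\pilot$ returns a matrix and \eqref{eq:stop} gives $\hl \geq \eta$. So the loop ends at some $\eta > \lambda / 8$, after $O(d^3 N \beta / \lambda^2)$ pulls.

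At that point $\eta \leq \hl$. This gives $\norm{\hat{R} - R}_\infty \leq \hl$, and also $\lambda_\ast \leq 4 \hl$ by \eqref{eq:stop}. Since $C = P\T D_p R D_q Q$, we have $\sigma_d(C) \leq \lambda_\ast$. Since $\sigma_d(P\T D_p \hat{R} D_q Q) = 2 \hl$, we have $\sigma_d(C) \geq 2 \hl - \eta \geq \hl$.

Estimating $C$ takes at most $m_0 + 2 d^2 N = O(d^3 N \beta / \lambda^2)$ pulls. The error $\hat{C} - C = P\T D_p (\bar{r} - R) D_q Q$ is $m_0$-noise. With probability at least $1 - \delta$, its norm is at most $\sqrt{\beta / m_0} = \hl / (6 \sqrt{d N})$. Then $\sigma_d(\hat{C}) \geq \hl / 2$, and \eqref{eq:core} follows from $\hat{C}^{-1} - C^{-1} = \hat{C}^{-1} (C - \hat{C}) C^{-1}$. \qed


\section{Proof of \cref{lem:stage}}
\label{sec:stage proof}

Let $m = m_\ell$, $\eps = \eps_\ell$, and $\rho = \sqrt{\beta / m}$, so that $\rho^2 / \hl = \eps / 14$. Let $E_k = X_k - X$ and $F_k = Y_k - Y$ for $k = 1, 2$. Both $E_1$ and $F_1$ are $m$-noise, and they determine $\cB$, the weights, and the budgets. Given them, the rows of $E_2$, the rows of $F_2$, and the pulls in line \ref{line:pull} are mutually independent. Row $i$ of $E_2$ is $g_i m$-noise and row $j$ of $F_2$ is $h_j m$-noise. In particular, $F_2$ is $m$-noise. So, except with probability $3 \delta$,
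\begin{align}
  \norm{E_1}_{(d)}, \ \norm{F_1}_{(d)}, \ \norm{F_2}_{(d)} \leq \rho\,.
  \label{eq:small}
\end{align}

Fix $e \in \cA_\ell$ and let $Z = \one_e - w_e$. Then $\norm{Z}_F \leq 2$ and $\norm{Z}_1 \leq 1 + \sqrt{3 d N} \leq 3 \sqrt{d N}$. By line \ref{line:estimate} and \eqref{eq:skeleton},
\begin{align*}
  \hat{\mu}_\ell(e) - R(e) & = \ip{w_e}{\bar{r} - R} + \ip{Z}{X_2 \hat{C}^{-1} Y_2\T - R}\,, \\
  X_2 \hat{C}^{-1} Y_2\T - R & = X (\hat{C}^{-1} - C^{-1}) Y\T + E_2 \hat{C}^{-1} (Y + F_2)\T + X \hat{C}^{-1} F_2\T\,.
\end{align*}
By \eqref{eq:swap}, we may replace $X$ with $- E_1$ and $Y$ with $- F_1$ inside the inner product. Thus $\hat{\mu}_\ell(e) - R(e) = \xi_0 + \xi_1 + \xi_2 - \xi_3$, where
\begin{align*}
  \xi_0 & = \ip{w_e}{\bar{r} - R}\,, &
  \xi_1 & = \ip{Z}{E_1 (\hat{C}^{-1} - C^{-1}) F_1\T}\,, \\
  \xi_2 & = \ip{Z}{E_2 \hat{C}^{-1} (F_2 - F_1)\T}\,, &
  \xi_3 & = \ip{Z}{E_1 \hat{C}^{-1} F_2\T}\,.
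\end{align*}

\emph{Term $\xi_0$.} Each entry of $\cB$ is pulled at least $\beta / \eps^2$ times, and $\norm{w_e}_F \leq 1$. So $\xi_0$ has variance proxy $\eps^2 / (4 \beta)$. By \cref{lem:noise}(a), $|\xi_0| \leq \eps / 2$, except with probability $\delta$.

\emph{Term $\xi_1$.} By \eqref{eq:core} and \eqref{eq:small}, $|\xi_1| \leq \norm{Z}_1 \rho^2 \norm{\hat{C}^{-1} - C^{-1}} \leq \rho^2 / \hl$.

\emph{Term $\xi_2$.} Condition on $E_1$, $F_1$, and $F_2$, and let $F = F_2 - F_1$. Then $\xi_2 = \sum_i E_2(i, :) \hat{C}^{-1} (Z(i, :) F)\T$ is a sum of independent terms, with variance proxy
\begin{align*}
  v = \sum_{i = 1}^K \frac{\norm{\hat{C}^{-1}}^2 \norm{Z(i, :) F}^2}{4 g_i m}\,.
\end{align*}
So $|\xi_2| \leq \sqrt{v \beta}$, except with probability $\delta$. Row $i$ of $Z$ has at most $1 + |\{j: (i, j) \in \cB\}| \leq d g_i$ nonzero entries. Write it as a sum of $g_i$ vectors $z_k$ with disjoint supports of size at most $d$. By the Cauchy-Schwarz inequality,
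\begin{align*}
  \norm{Z(i, :) F} \leq \sum_{k = 1}^{g_i} \norm{z_k} \norm{F}_{(d)} \leq \sqrt{g_i} \, \norm{Z(i, :)} \norm{F}_{(d)}\,.
\end{align*}
The factors $g_i$ cancel in $v$. Under \eqref{eq:small}, $\norm{F}_{(d)} \leq 2 \rho$, and therefore
\begin{align*}
  v \leq \frac{\norm{\hat{C}^{-1}}^2 \norm{Z}_F^2 \norm{F}_{(d)}^2}{4 m} \leq \frac{16 \rho^2}{\hl^2 m}\,, \qquad
  |\xi_2| \leq \frac{4 \rho^2}{\hl}\,.
\end{align*}

\emph{Term $\xi_3$.} Condition on $E_1$ and $F_1$, and repeat the last argument with the columns of $Z$, the budgets $h_j$, the noise $F_2$, and $\norm{E_1}_{(d)} \leq \rho$. This gives $|\xi_3| \leq 2 \rho^2 / \hl$ under \eqref{eq:small}, except with probability $\delta$.

The four bounds sum to $\eps / 2 + 7 \rho^2 / \hl = \eps$. Over all $e \in \cA_\ell$, the failure probability is at most $(3 + 3 K L) \delta \leq 6 K L \delta$. \qed


\section{Proof of \cref{thm:block}}
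\label{sec:block proof}

Let $S$ be a $d \times d$ matrix whose rows have norm at most one. Its squared singular values sum to at most $d$. By the AM-GM inequality, the product of the largest $d - 1$ of them is at most $3$, and so $\sigma_d^2(S) \geq \det^2(S) / 3$. Now $d U\T U / K$ is the average of $U(I, :)\T U(I, :)$ over all $d$-subsets $I$. Thus $\sigma_d^2(U) \geq K \bar{c} / (3 d)$, and similarly for $V$. It follows that
\begin{align}
  \lambda \geq \bar{c} / (3 d)\,, \qquad \sigma_d(R(I^\ast, J^\ast)) \geq c_{\max} / 3\,.
  \label{eq:volumes}
\end{align}

If $d = 1$, we run $\alg$. Here $U^\ast$ and $V^\ast$ are scalars and $\lambda_\ast = U^\ast V^\ast$. Some second largest entry shares a row or a column with the largest. By symmetry, say that it equals $u V^\ast$ for another entry $u$ of $U$. Then $\lambda_\ast \Delta = (V^\ast)^2 U^\ast (U^\ast - u) \geq c_{\max} \Delta_{\min} / 2$. The claim follows from \cref{thm:upper} and \eqref{eq:volumes}.

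\emph{Algorithm for $d \geq 2$.} Call $\pilot(\eta)$ for $\eta = 1, 1 / 2, \dots$. Serve each pull with a block that contains both the requested entry and a largest entry of the most recent $\hat{R}$, if there is one. When a call returns $\hat{R}$, \emph{mark} each row of $\hat{R}$ whose $\norm{\cdot}_\infty$ distance from the convex hull of zero and the other rows exceeds $2 \eta$. This distance is the value of a linear program. Mark columns in the same way. If $d$ rows and $d$ columns are marked, play that block from then on.

As before, at a cost of $O(1)$ in regret, we assume that (a) and (b) of \cref{lem:pilot} hold in all calls. The distances in $\hat{R}$ are then within $2 \eta$ of those in $R$. A row outside $I^\ast$ has distance zero in $R$, so it is never marked. The same holds for columns. Hence the algorithm can only commit to $I^\ast \times J^\ast$, which contains a largest entry by convexity.

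Next we bound the distance of a base row $k$. Write $U = A U^\ast$, where $A$ is non-negative, its columns are indexed by $I^\ast$, and its rows sum to at most one. Replacing $k$ with $i \notin I^\ast$ multiplies $\det^2 U^\ast \leq 1$ by $A(i, k)^2$. Therefore, $\Delta_{\min} \leq 1 - A(i, k)^2 \leq 2 (1 - A(i, k))$. For the other base rows, $A(i, k) = 0$. So each point in the convex hull of zero and the other rows of $R$ equals $z R(I^\ast, :)$ for some $z$ with $z(k) \leq 1 - \Delta_{\min} / 2$. By \eqref{eq:volumes}, its $\norm{\cdot}_\infty$ distance from $R(k, :)$, on columns $J^\ast$ alone, is at least
\begin{align*}
  \frac{(1 - z(k)) \, \sigma_d(R(I^\ast, J^\ast))}{\sqrt{d}} \geq \kappa\,, \qquad \text{where} \quad
  \kappa = \frac{c_{\max} \Delta_{\min}}{6 \sqrt{d}}\,.
\end{align*}
The same holds for base columns. So the algorithm commits after any call with $\eta \leq \lambda$ and $\eta < \kappa / 4$.

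The calls with $\eta > \lambda / 2$ make $O(d^3 N \beta / \lambda^2)$ pulls in total. A call with $\eta \leq \lambda / 2$ occurs only if $2 \eta \geq \kappa / 4$. It follows a call that returned an estimate with error at most $2 \eta$, so each of its blocks has regret at most $4 \eta$, and the call costs $O(d^3 N \beta / \eta)$. These costs sum to $O(d^3 N \beta / \kappa)$. The claim now follows from \eqref{eq:volumes}. \qed


\section{Proof of \cref{thm:lower}}
\label{sec:lower proof}

\emph{Instances.} The assumptions give $K \geq 32 d$ and $\Delta_0 \leq 1 / 64$. Let $b = \lfloor K / (2 d) \rfloor \geq K / (4 d)$. Partition $[K]$ into $\{1\}$, sets $B_1, \dots, B_{d - 1}$ of size $b$, and the remainder $G$. Then $|G| \geq K / 2$. Let $B = \bigcup_k B_k$ and $s = 8 d \lambda_0 \leq 1 / 4$. Define $u \in \realset^K$ by $u(1) = 1 + 2 \Delta_0$, $u = 1$ on $G$, and $u = 1 / 2$ on $B$. Let $U_0 \in \realset^{K \times d}$ have $u / \sqrt{2}$ as column $0$, and $\sqrt{s}$ times the indicator vector of $B_k$ as column $k$. The base instance is $R_0 = U_0 U_0\T$.

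For $\theta = (i, j, k) \in G \times G \times [d - 1]$, let $R_\theta = (U_0 + a \one_{(i, k)}) (U_0 + a \one_{(j, k)})\T$, where $a = \sqrt{4 \Delta_0 / s}$. Relative to $R_0$, this raises entry $(i, j)$ by $4 \Delta_0$, raises the entries of $\{i\} \times B_k$ and $B_k \times \{j\}$ by $2 \sqrt{s \Delta_0} \leq 1 / 8$, and changes nothing else.

\emph{Gaps.} We have $R_0(1, 1) = 1 / 2 + 2 \Delta_0 + 2 \Delta_0^2$. The entries of $R_0$ equal $1 / 2 + \Delta_0$ on $\{1\} \times G$ and $G \times \{1\}$, equal $1 / 2$ on $G \times G$, and equal $1 / 4$ on $G \times B$ and $B \times G$. The rest are in $[0, 3 / 8]$. So the best entry is $(1, 1)$ in $R_0$ and $(i, j)$ in $R_\theta$, and $\Delta \geq \Delta_0$ in both.

\emph{Conditioning.} Let $U$ be either factor of any instance and $x = (x_0, \dots, x_{d - 1})$. Keep only the rows in $B$ and the unchanged rows in $G$, of which there are at least $K / 4$. Since $(y + z)^2 \geq z^2 / 2 - y^2$ and $b (d - 1) \leq K / 2$,
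\begin{align*}
  \norm{U x}^2 \geq \frac{K}{8} x_0^2 + b \sum_{k = 1}^{d - 1} \left(\frac{x_0}{\sqrt{8}} + \sqrt{s} x_k\right)^2 \geq
  \frac{K}{16} x_0^2 + \frac{b s}{2} \sum_{k = 1}^{d - 1} x_k^2 \geq K \lambda_0 \norm{x}^2\,.
\end{align*}
So every instance has rank $d$ and $\lambda \geq \lambda_0$.

\emph{Information.} Let $r$ be the largest regret of the algorithm over these instances. Let $\mathbb{P}_0$ and $\mathbb{P}_\theta$ be the laws of its history. By the divergence decomposition \cite[Lemma 15.1]{book}, $\mathrm{KL}(\mathbb{P}_0, \mathbb{P}_\theta)$ is the sum of the divergences of the entries, weighted by their expected numbers of pulls under $\mathbb{P}_0$. The changed entries of $R_\theta$ lie in $[1 / 4, 3 / 4]$. For $y$ in this range, the divergence between Bernoulli means $x$ and $y$ is at most $(x - y)^2 / (y (1 - y)) \leq 6 (x - y)^2$.

Under $\mathbb{P}_0$, the expected number of pulls is at most $r / (2 \Delta_0)$ in $G \times G$, and at most $4 r$ in $(G \times B) \cup (B \times G)$. So the average of $\mathrm{KL}(\mathbb{P}_0, \mathbb{P}_\theta)$ over $\theta$ is at most
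\begin{align*}
  \frac{96 \Delta_0^2}{|G|^2} \cdot \frac{r}{2 \Delta_0} + \frac{24 s \Delta_0}{|G| (d - 1)} \cdot 4 r \leq
  \left(\frac{192}{K} + 3072 \lambda_0\right) \frac{\Delta_0 r}{K} \leq \gamma\,, \quad \text{where} \quad
  \gamma = \frac{3264 \lambda_0 \Delta_0 r}{K}\,.
\end{align*}
Fix $\theta$ with divergence at most $\gamma$. Let $\mathcal{F}$ be the event that $(1, 1)$ is pulled at most $n / 2$ times. The Bretagnolle-Huber inequality \cite[Theorem 14.2]{book} gives $\mathbb{P}_0(\mathcal{F}) + \mathbb{P}_\theta(\mathcal{F}^c) \geq \exp(- \gamma) / 2$. Hence $2 r \geq n \Delta_0 \exp(- \gamma) / 4$, and therefore
\begin{align*}
  \exp(2 \gamma) - 1 \geq \gamma \exp(\gamma) \geq n \lambda_0 \Delta_0^2 / K\,.
\end{align*}
Solving for $\gamma$, and then for $r$, proves the claim. \qed


\section{Technical Lemmas}

\begin{lemma}
\label{lem:noise}
Each of the following bounds fails with probability at most $\delta$.
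\begin{enumerate}
  \item[(a)] If $\xi$ has variance proxy $v$, meaning that $\mathbb{E} \exp(t \xi) \leq \exp(t^2 v / 2)$ for all real $t$, then $|\xi| \leq \sqrt{v \beta}$.
  \item[(b)] If $E$ is $m$-noise, with one dimension at most $d$ and the other at most $N$, then $\norm{E}_{(d)} \leq \sqrt{\beta / m}$.
  \item[(c)] If $E$ is $m$-noise of size $K \times L$, then $\norm{E} \leq \sqrt{K \beta / m}$.
\end{enumerate}
\end{lemma}
\begin{proof}
By \eqref{eq:beta}, $N^{8 d} \exp(- \beta / 2) \leq \delta$. By the Chernoff bound, (a) fails with probability at most $2 \exp(- \beta / 2)$.

Let $E$ be $m$-noise of size $a \times b$. The unit spheres have $1 / 4$-nets of sizes at most $9^a$ and $9^b$, and $\norm{E} \leq 2 \max x\T E y$ over these nets \cite[Section 4.4]{vershynin18}. Each $x\T E y$ has variance proxy $1 / (4 m)$. Thus
\begin{align*}
  \mathbb{P}(\norm{E} > t) \leq 9^{a + b} \exp(- m t^2 / 2)\,.
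\end{align*}
For (b), take the union bound over at most $N^d$ maximal submatrices, and use $81 \leq N^7$. For (c), $L \leq K$ gives the bound $(81 \exp(- \beta / 2))^K \leq \delta$.
\end{proof}

The next lemma quotes two known results. Part (a) is from \cite{awerbuch08} and part (b) is Theorem 3.6 of \cite{bhaskara23}.

\begin{lemma}
\label{lem:spanner}
Given a finite family of vectors whose span has dimension $k$, one can find in polynomial time (a) $k$ members such that every member is their linear combination with coefficients in $[-2, 2]$; and (b) at most $3 k$ members, without repetition, such that every member is their linear combination with a coefficient vector of Euclidean norm at most one.
\end{lemma}

\begin{lemma}
\label{lem:sdp}
If $\hat{R}$ has rank at most $d$, then line \ref{line:sdp} of $\alg$ reduces to solving a semidefinite program to accuracy $\eta$.
\end{lemma}
\begin{proof}
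If the rank is below $d$, then $\lambda_\ast(\hat{R}) = 0$ and any point masses will do. Otherwise, write $\hat{R} = \hat{U} \hat{V}\T$, where both factors have $d$ columns. The matrices $S_p = \hat{U}\T D_p^2 \hat{U}$ and $S'_q = \hat{V}\T D_q^2 \hat{V}$ are linear in $p$ and $q$. The top $d$ squared singular values of $D_p \hat{R} D_q$ are the eigenvalues of $S_p^{1 / 2} S'_q S_p^{1 / 2}$. So, for $t > 0$, we have $\sigma_d(D_p \hat{R} D_q) \geq t$ if and only if $S_p \succ 0$ and $S'_q \succeq t^2 S_p^{-1}$. By the Schur complement, this is equivalent to
\begin{align*}
  \begin{pmatrix} S_p & t I_d \\ t I_d & S'_q \end{pmatrix} \succeq 0\,.
\end{align*}
Maximizing $t$ under this constraint is a semidefinite program. Finally, $S_p$ is a convex combination of points in a space of dimension $d (d + 1) / 2$. By the constructive form of Carath\'eodory's theorem, the support of $p$ can be reduced to $d (d + 1) / 2 + 1 \leq 2 d^2$ points without changing $S_p$. The same applies to $q$.
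\end{proof}

\end{document}
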